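\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\te}{\texttt{TE}}

\title{Taylor Exploration for Fixed-Budget Bayesian Best Arm Identification:\\
The Exact Regret at Budgets Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-budget best-arm identification (BAI) under a correlated Gaussian prior. The arms are the unit vectors of $\R^d$, and the prior has any H\"older continuous isotropic kernel that is valid in all dimensions, such as a squared exponential or Mat\'ern kernel. Known regret bounds say little when the budget $n$ is only polynomial in $d$. We determine the optimal simple Bayes regret in this regime. For every integer $p\ge0$ and all budgets $d^p\ll n\ll d^{p+1}$, it equals $(\Gamma-V_p+o(1))\sqrt d$, where $\Gamma$ and $V_p$ are given by explicit variational formulas. The optimum is approached by repeatedly estimating and maximizing Taylor polynomials of degree $p$. The matching converse holds for arbitrary adaptive, noise-free linear measurements and unlimited computation. For $d\ll n\ll d^3$ the optimal value equals the algorithmic threshold of spherical spin glasses, so this threshold is an information-theoretic barrier. We also characterize the kernels for which some polynomial budget gives regret $o(\sqrt d)$. For the squared exponential kernel, this happens exactly when the lengthscale is at least one.
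\end{abstract}

\section{Introduction}

We consider best-arm identification (BAI) with a fixed budget \citep{Audibert,Karnin}. An agent pulls $n$ arms one after another, observes noisy rewards, and then recommends an arm. In the Bayesian version, the arm means are drawn from a prior, and the agent minimizes the expected gap between the best arm and the recommended one. This is the simple Bayes regret. For $K$ arms with independent Gaussian means, \citet{ZhuQiu} propose a UCB algorithm with a regret bound of $\tilde O(\sqrt{K/n})$. They point to hyper-parameter optimization as an application, and to the lack of a lower bound as a limitation.

In that application an arm is a vector of $d$ parameters. The number of distinguishable arms is exponential in $d$, while a realistic budget is polynomial in $d$. Almost no arm is ever pulled, so the agent must rely on the correlations in the prior. This is the setting of Bayesian optimization \citep{Srinivas}. Its theory describes the limit $n\to\infty$ with $d$ fixed, and leaves a basic question unanswered: how good an arm can the Bayes-optimal agent find with $d^{3/2}$, $d^{5/2}$ or $d^{21/2}$ pulls?

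We answer this question for isotropic priors on the sphere. With unit prior variance, the best arm has mean about $\Gamma\sqrt d$. We show that the best attainable mean is about $V_p\sqrt d$ throughout the range $d^p\ll n\ll d^{p+1}$, where $a\ll b$ means $a/b\to0$. The regret is therefore a staircase in $\log n/\log d$. It is approached by an algorithm that moves from the origin to the sphere in orthogonal steps, each of which maximizes an estimated Taylor polynomial of degree $p$. We call this algorithm \emph{Taylor Exploration} (\te).

Our contributions are the following. First, we give a formula for $V_p$ and show that \te{} approaches it when $n\gg d^p$. Second, we prove that no agent exceeds it when $n\ll d^{p+1}$. This converse is the main technical result, and it places no restriction on adaptivity, stability or running time. Third, we show that $V_1=V_2$ is the known algorithmic threshold $\ALG$ of spherical spin glasses. Hence no method using $o(d^2)$ exact gradients can beat $\ALG$, whereas the matching hardness results that we know of require a stable algorithm \citep{HS25,HS23a}. Finally, we prove a dichotomy for non-polynomial kernels: either every budget $n\gg d$ gives regret $o(\sqrt d)$, or no polynomial budget does. The appendix contains the complete proofs.

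\section{Existing Bounds at Polynomial Budgets: A Gap}

Covering the unit sphere of $\R^d$ to a fixed small accuracy takes $K=e^{\Theta(d)}$ arms, so a bound of order $\sqrt{K/n}$ is vacuous when $n$ is polynomial in $d$. Bounds that use the correlations have a similar problem. The information-gain bound for a Mat\'ern-$\nu$ prior decays like $n^{-\nu/(2\nu+d)}$, and this factor tends to one when $n=d^{O(1)}$. The sharper rates of \citet{Iwazaki} have exponents free of $d$ but, as noted there, their constants depend on $d$.

\subsection{Scenario with a Sublinear Budget}
\label{sec:sublinear}

The first step of the staircase is elementary. Write a centered Gaussian prior of unit variance as $f(x)=\ip{G}{\Phi(x)}$, where $G$ has independent standard normal coordinates and $|\Phi(x)|=1$. Let the agent observe $\ip{G}{a_t}$ exactly for $n$ adaptively chosen vectors $a_t$. We may take these vectors orthonormal, and then the answers $z_1,\dots,z_n$ are independent standard normal variables. Given the answers, the mean $f(\hat x)$ of the recommended arm is Gaussian with variance at most one and expectation
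\[
\sum_{t\le n}z_t\ip{a_t}{\Phi(\hat x)}\le|z|.
\]
If $n\ll d$, then $f(\hat x)>\varepsilon\sqrt d$ therefore has exponentially small probability, for every $\varepsilon>0$.

For $n\gg d$ this argument gives nothing. The pulled arms span $\R^d$, and the data contain far more information than is needed to describe an arm. A converse must then explain why most of this information cannot be used.

\section{A Bayesian Formulation with Correlated Arms}

The arms are the points of the unit sphere $S^{d-1}$. Their means form a centered Gaussian process $f$ with $\E f(x)f(y)=\xi(\ip xy)$. The kernel $\xi$ is non-constant, does not depend on $d$, and satisfies
\begin{equation}\label{eq:kernel}
\xi(t)=\sum_{l\ge0}c_lt^l,\qquad c_l\ge0,\qquad \xi(1)=1,\qquad \sum_l l^\alpha c_l<\infty\ \text{ for some }\alpha\in(0,1].
\end{equation}
By \citet{Schoenberg}, every continuous isotropic kernel that is valid in all dimensions is a power series with nonnegative coefficients. The last condition holds whenever $\xi$ is H\"older continuous at $1$. So \eqref{eq:kernel} covers the squared exponential, rational quadratic and all Mat\'ern kernels. The lengthscale stays proportional to the diameter of the domain, which is the scaling recommended in practice by \citet{Hvarfner}.

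Pulling $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is fixed. After $n$ pulls the agent recommends $\hat x\in S^{d-1}$. The optimal simple Bayes regret is
\[
\mathrm{sr}_n=\inf_{\text{agents}}\E\Big[\max_{x\in S^{d-1}}f(x)-f(\hat x)\Big].
\]
All limits are taken as $d\to\infty$ with $n=n(d)$.

We use the representation
\[
f(x)=\ip{G}{\Phi(x)},\qquad \Phi(x)=\big(\sqrt{c_l}\,x^{\otimes l}\big)_{l\ge0}\in\HH=\bigoplus_{l\ge0}(\R^d)^{\otimes l},
\]
where $G$ has independent standard normal coordinates. It extends $f$ to the unit ball. A \emph{linear measurement} is an observation of $\ip Ga$ with $a\in\HH$. A noise-free pull is one linear measurement. A gradient, where it exists, consists of $d$ of them.

For a power series $\zeta$ with nonnegative coefficients, define
\begin{equation}\label{eq:Gamma}
\cP_\zeta(\phi)=\frac12\Big[\zeta'(0)\phi(0)+\int_0^1\Big(\zeta''(q)\phi(q)+\frac1{\phi(q)}\Big)dq\Big],\qquad \Gamma(\zeta)=\inf_{\phi\in\mathcal C}\cP_\zeta(\phi),
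\end{equation}
where $\mathcal C$ is the set of positive, non-increasing, concave functions on $[0,1)$. The next statement is the ground state formula of \citet{ChenSen} and \citet{JT}, extended to \eqref{eq:kernel} by truncation.

\begin{proposition}\label{prop:max}
We have $d^{-1/2}\,\E\max_{S^{d-1}}f\to\Gamma(\xi)<\infty$, and the infimum defining $\Gamma(\xi)$ is attained.
\end{proposition}

\section{Algorithm}

Section~\ref{sec:est} shows that $n\gg d^p$ pulls reveal the Taylor polynomial of degree $p$ at a point inside the ball. Section~\ref{sec:te} builds the algorithm from this. Throughout, $p\ge1$.

\subsection{Estimation}
\label{sec:est}

Expand $\Phi(m+u)=\sum_{j\ge0}\Phi_j(m;u)$, where $\Phi_j$ is homogeneous of degree $j$ in $u$, and put
\[
F_m(u)=\sum_{j=1}^p\ip{G}{\Phi_j(m;u)}.
\]
This is the Taylor polynomial of $f(m+u)-f(m)$. For $u,u'\perp m$ we have $\ip{\Phi(m+su)}{\Phi(m+tu')}=\xi(|m|^2+st\ip u{u'})$. Comparing coefficients gives
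\begin{equation}\label{eq:cov}
\ip{\Phi_j(m;u)}{\Phi_l(m;u')}=\mathbf 1\{j=l\}\,\frac{\xi^{(j)}(|m|^2)}{j!}\ip u{u'}^j.
\end{equation}

\begin{proposition}\label{prop:est}
Fix $q\in[0,1)$ and $i\ge0$. Let $U$ be a subspace of dimension $i$, and let $m\in U$ with $|m|^2=q$. If $N\gg d^p$, there is a design $X(m,U)$ of $N$ arms such that the posterior mean $\hat F_m$ of $F_m$, given one pull of each, satisfies
\[
\sup_{u\perp U,\ |u|^2\le1-q}\E\big(\hat F_m(u)-F_m(u)\big)^2\to0,
\]
uniformly in $(m,U)$.
\end{proposition}

\subsection{Taylor Exploration}
\label{sec:te}

The parameters of \te{} are an accuracy $\eta\in(0,1)$ and a partition $0=q_0<q_1<\dots<q_k=1$. Write $\Delta_i=q_{i+1}-q_i$.

\begin{algorithm}[ht]
\caption{\te{} of degree $p$.}
\begin{algorithmic}[1]
\STATE Set $m_0=0$, $U_0=\{0\}$, $N=\lfloor n/k\rfloor$ and $\beta=(1+\log(3/\eta))/\eta$
\FOR{$i=0,\dots,k-1$}
\STATE Pull the arms of $X(m_i,U_i)$ and compute $\hat F_{m_i}$ from these $N$ rewards, treating $(m_i,U_i)$ as fixed
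\STATE Take a fixed $\eta$-net, of size at most $(3/\eta)^d$, of the sphere $\{u\perp U_i:|u|^2=\Delta_i\}$
\STATE Draw $u_i$ from the net with probability proportional to $\exp(\beta\sqrt d\,\hat F_{m_i}(u))$
\STATE Set $m_{i+1}=m_i+u_i$ and $U_{i+1}=U_i+\R u_i$
\ENDFOR
\STATE Recommend $\hat x=m_k$
\end{algorithmic}
\end{algorithm}

Step $i-1$ nearly maximizes the terms of degree at most $p$, so their tangential gradient nearly vanishes at $m_i$. The gradient left for step $i$ comes from the terms of degree above $p$. Its variance per coordinate is
\begin{equation}\label{eq:h}
h_0=\xi'(0),\qquad h_i=\sum_{j>p}\frac{\xi^{(j)}(q_{i-1})}{(j-1)!}\Delta_{i-1}^{j-1}\quad(1\le i<k).
\end{equation}
Together with \eqref{eq:cov}, this suggests that step $i$ gains $\Gamma(\zeta_i)\sqrt d$, where
\begin{equation}\label{eq:zeta}
\zeta_i(s)=h_i\Delta_i\,s+\sum_{j=2}^p\frac{\xi^{(j)}(q_i)}{j!}\Delta_i^j\,s^j.
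\end{equation}
We therefore define $V_0=0$ and
\begin{equation}\label{eq:V}
V_p=\sup_{k\ge1}\ \sup_{0=q_0<\dots<q_k=1}\ \sum_{i=0}^{k-1}\Gamma(\zeta_i).
\end{equation}

\section{Analysis}

We first show that $V_p$ is the exact value of the problem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:kernel}. Fix $\sigma\ge0$, an integer $p\ge0$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $n\ll d^{p+1}$, there is $c>0$ such that, for all large $d$, every agent making $n$ adaptive linear measurements, with or without noise, satisfies
\[
\Pr\big(f(\hat x)>(V_p+\varepsilon)\sqrt d\big)\le e^{-cd}.
\]
\item[(b)] If $p\ge1$ and $n\gg d^p$, there are a partition and an accuracy, both independent of $d$, for which \te{} satisfies $\Pr\big(f(\hat x)\ge(V_p-\varepsilon)\sqrt d\big)\to1$.
\end{itemize}
Consequently,
\[
\frac{\mathrm{sr}_n}{\sqrt d}\to\Gamma(\xi)-V_p\qquad\text{whenever }d^p\ll n\ll d^{p+1}.
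\]
\end{theorem}

The first two levels have a closed form. Let $q_*=\sup\{q\in[0,1):q\xi''(q)\le\xi'(q)\}$.

\begin{theorem}\label{thm:alg}
Under \eqref{eq:kernel},
\[
V_1=V_2=\ALG:=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq.
\]
Hence $\mathrm{sr}_n/\sqrt d\to\Gamma(\xi)-\ALG$ for all $d\ll n\ll d^3$.
\end{theorem}

The one-step partition gives $V_p\ge\Gamma(\sum_{l\le p}c_lt^l)$, so $V_p\to\Gamma(\xi)$ as $p\to\infty$. The last theorem says when the limit is reached. We put $\deg\xi=\infty$ if $\xi$ is not a polynomial.

\begin{theorem}\label{thm:dich}
Assume \eqref{eq:kernel}. If $q_*=1$, or if $(\xi'')^{-1/2}$ is concave on $(q_*,1)$, then $V_1=\Gamma(\xi)$. Otherwise $V_p<\Gamma(\xi)$ exactly when $p<\deg\xi$.
\end{theorem}

\subsection{Discussion}

The limit in Theorem~\ref{thm:main} does not depend on $\sigma$. It is also unchanged if noisy pulls are replaced by arbitrary exact linear measurements. By Theorem~\ref{thm:alg}, raising the budget from $d^{1.01}$ to $d^{2.99}$ has no first-order value for any kernel in \eqref{eq:kernel}. Moreover, to come within $\varepsilon\sqrt d$ of the Bayes-optimal agent, it suffices to use a number of batches that does not grow with $d$.

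Part (a) applies to every finite set of arms on the sphere, since restricting the arms only restricts the agent. In the other direction, \te{} only ever uses arms from a deterministic set of size $e^{O(d)}$.

Up to scaling, $f$ is the Hamiltonian of a spherical mixed $p$-spin glass. Part (a) with $p=2$ shows that $o(d^2)$ gradients, or $o(d)$ Hessians, cannot beat $\ALG$. This covers gradient descent, discretized Langevin dynamics and simulated annealing, run for $o(d^2)$ steps with any schedule. The exponent is sharp by Section~\ref{sec:examples}. In the second case of Theorem~\ref{thm:dich}, a non-polynomial kernel needs more than polynomially many queries for regret $o(\sqrt d)$. No complexity assumption is involved.

\subsection{Proof Outline}

For part (a), we introduce an observer who watches the agent and tracks the conditional mean $m_i$ of the final recommendation at a bounded number of checkpoints. At each checkpoint, the observer is given the Taylor polynomial of degree $p$ at $m_i$ for free. It also receives hints about $\hat x$ that carry $o(d)$ information in total.

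The hints make the conditional law of $\hat x-m_i$ diffuse in a strong sense. For $j>p$, the tensor $(\hat x-m_i)^{\otimes j}$ is nearly orthogonal to any known subspace of dimension $o(d^{p+1})$ (Lemma~\ref{lem:pin}). So the agent can learn about the higher-order terms at $\hat x$ only after the conditional mean has moved. We place a checkpoint just before each such time. Since the conditional means form a bounded martingale, few checkpoints are needed.

We then expand each increment $f(m_{i+1})-f(m_i)$. The known part of the gradient contributes zero in expectation. The terms of degree above $p$ are almost unobserved and contribute little. What remains has the form of a Gaussian process with kernel $\zeta_i$, except that its base point was chosen by looking at $G$. A transport argument (Lemma~\ref{lem:dec}) shows that this choice shifts $G$ by a known vector of length $O(\sqrt d)$, up to a smaller error. A diffuse increment cannot profit from such a shift.

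For part (b), the difficulty is again the dependence of $m_i$ on $G$. We show that the attainable gain, averaged over the fresh gradient, has a lower tail smaller than $e^{-Md}$ for every $M$ (Lemma~\ref{lem:tail}). This permits a union bound over all paths of the algorithm.

\section{Examples}
\label{sec:examples}

\subsection{Squared Exponential Kernel}

The kernel $\exp(-|x-y|^2/(2\ell^2))$ corresponds to $\xi(t)=e^{(t-1)/\ell^2}$, and $q_*=\min(1,\ell^2)$. For $d\ll n\ll d^3$, the Bayes-optimal recommendation has expected mean $(\ALG+o(1))\sqrt d$, where
\[
\ALG=\begin{cases}1/\ell,&\ell\ge1,\\ 2-e^{(1-\ell^{-2})/2},&\ell<1.\end{cases}
\]
If $\ell\ge1$, the regret is $o(\sqrt d)$. If $\ell<1$, then $(\xi'')^{-1/2}$ is strictly convex. The regret is then of order $\sqrt d$ at every polynomial budget, and the staircase has infinitely many strict steps.

\subsection{Exponential and Cubic Kernels}

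For the Mat\'ern-$1/2$ kernel $e^{-|x-y|}$, put $r=\sqrt{2-2t}$. Then $\xi'=e^{-r}/r$ and $\xi''=e^{-r}(1+r)/r^3$, so $q_*=1/2$, where $r=1$. Let $\theta(r)=r\partial_r\log(\xi'')^{-1/2}=3/2+r^2/(2+2r)$. Concavity of $(\xi'')^{-1/2}$ in $t$ is equivalent to $\theta^2-2\theta+r\theta'\le0$. The left side increases in $r$ and equals $-1/16$ at $r=1$. So $n\gg d$ noisy pulls give regret $o(\sqrt d)$, although the prior is not differentiable.

For $\xi(t)=t^3$ we get $V_2=2\sqrt{2/3}<\Gamma(\xi)=V_3$. Thus the range $n\ll d^3$ in Theorem~\ref{thm:alg} cannot be extended to a higher power of $d$ in general.

\section{Related Work}

\citet{Komiyama} found the order of the simple Bayes regret for a fixed number of Bernoulli arms. \citet{Atsidakou} and \citet{ZhuQiu} gave bounds for independent Gaussian priors, \citet{Nguyen} for structured priors, and \citet{HHT} for a model with abstention. Those results concern budgets large enough to estimate every arm mean. In our regime that is typically impossible.

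For Gaussian process priors, \citet{VazquezBect} described the average-case behavior of adaptive optimization as open. \citet{Scarlett} and \citet{WTS} obtained nearly tight rates in one dimension. \citet{Iwazaki} and \citet{TakenoIwazaki} obtained $\tilde O(\sqrt n)$ cumulative regret for sufficiently smooth kernels in fixed dimension. We instead let $d$ grow and identify the exact limit. A staircase at integer powers of $d$ is known for kernel regression with uniformly random inputs \citep{GMMM}, and the first half of the proof of Proposition~\ref{prop:est} rests on the same harmonic analysis. The optimization staircase is different, because an adaptive agent with $n\gg d$ already profits from terms of every degree.

\citet{Subag21} introduced optimization by orthogonal steps from the origin, using Hessians. \citet{AMS} and \citet{Sellke} attained $\ALG$ by message passing, so the formula for $\ALG$ and its attainability from exact derivatives are known. Our proof of part (b) uses the idea of uniform concentration over base points, due to \citet{Subag24} and developed by \citet{HS23b}. \citet{GJW} proved hardness for low-degree and related algorithms. \citet{HS25,HS23a} proved that Lipschitz algorithms cannot beat $\ALG$, and our path of conditional means plays a role similar to their tree of correlated outputs. The two classes are incomparable: their algorithms may read all of $G$ but must be stable, while ours are arbitrary but have a budget. \citet{BenningDoring} analyzed a fixed number of gradient steps on isotropic Gaussian functions. \citet{ABM} found a query threshold for Gaussian fields on trees, where the hierarchy is part of the model. We know of no earlier exact threshold for polynomially many adaptive queries to an isotropic field, or of the values $V_p$ for $p\ge3$.

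Conditioning on a little information in order to reduce correlations is the pinning method of \citet{Montanari} and \citet{RT}; \citet{Eldan} used Gaussian observations for this purpose. Lemma~\ref{lem:pin} is a version for tensors of higher order. Lemma~\ref{lem:dec} adapts the coupling of \citet{Talagrand} to an adaptively chosen basis. The variance estimate in Lemma~\ref{lem:tail} follows the superconcentration argument of \citet{Chatterjee}, with an exponential moment interpolation in the style of Lata{\l}a.

\section{Conclusions}

We determined the first-order simple Bayes regret of fixed-budget BAI under isotropic Gaussian priors, for all polynomial budgets outside the windows $n\asymp d^p$. A bounded number of Taylor steps is nearly optimal, and the spin glass threshold $\ALG$ is the exact value for all budgets $d\ll n\ll d^3$.

Several limitations remain. Inside a window $n\asymp d^p$ we only know that the value lies between $V_{p-1}$ and $V_p$. The results are asymptotic in $d$, assume a known kernel, and use the symmetry of the sphere; the cube will need a different formula. Finally, \te{} is efficient in pulls but not in time, since it searches a net of exponential size.

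\clearpage
\appendix
\section{Appendix}

Norms of vectors and tensors are Euclidean unless stated otherwise. We write $\Pi_L$ for the orthogonal projection on $L$, $\gamma$ for a standard Gaussian law, and $\Ent$ for Shannon entropy. The lemmas are proved in Section~\ref{sec:lemmas}, and the quoted facts are stated in Section~\ref{sec:facts}.

For a subspace $U\subset\R^d$, let $\cW(U)\subset\HH$ be the closed span of the tensors $x_1\otimes\dots\otimes x_l$ in which all but at most $p$ factors lie in $U$. This space increases with $U$. It is orthogonal to every such product with more than $p$ factors in $U^\perp$. Define
\begin{align*}
\rho(m;u)&=\sum_{j>p}\Phi_j(m;u),&
\chi(m,u;v)&=\partial_s\rho(m;u+sv)\big|_{s=0},\\
b(m,u;v)&=\partial_s\sum_{j=1}^p\Phi_j(m;u+sv)\Big|_{s=0},&
\psi(m,u;v)&=\chi(m,u;v)+\sum_{j=2}^p\Phi_j(m+u;v).\end{align*}
We use three properties.
\begin{itemize}
\item[(T1)] Let $m\in U$. Then $\Phi_j(m;u)$ for $j\le p$, and $b(m,u;v)$, lie in $\cW(U)$ for all $u,v$. If $u,v\perp U$, then $\rho(m;u)$ and $\chi(m,u;v)$ are orthogonal to $\cW(U)$.
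\item[(T2)] $\sum_{j=1}^p\Phi_j(m+u;v)=b(m,u;v)+\psi(m,u;v)$.
\item[(T3)] Let $m\perp u$, $|m|^2=q_{i-1}$ and $|u|^2=\Delta_{i-1}$. As $v$ ranges over $\{m,u\}^\perp$, the $p$ summands of $\psi$ span mutually orthogonal subspaces, and
\[
\ip{\psi(m,u;v)}{\psi(m,u;v')}=h_i\ip v{v'}+\sum_{j=2}^p\frac{\xi^{(j)}(q_i)}{j!}\ip v{v'}^j.
\]
\end{itemize}
Property (T1) follows by counting factors, and (T2) from $\Phi_1(m+u;v)=b+\chi$. In (T3), the summands have exactly $1,2,\dots,p$ factors in $\{m,u\}^\perp$, and their other factors lie in $\mathrm{span}(m,u)$. The formula follows from \eqref{eq:cov}, using $\ip{u+sv}{u+tv'}=|u|^2+st\ip v{v'}$ for the term $\chi$.

\subsection{Proof of Proposition~\ref{prop:max}}

Let $f_{>P}$ be the part of $f$ of degree above $P$, and let $\tau_P=\sum_{l>P}l^\alpha c_l$. For $|t|\le1$ we have $1-t^l\le\min(2,l(1-t))\le2(l(1-t))^\alpha$. Hence $\E(f_{>P}(x)-f_{>P}(y))^2\le4\tau_P|x-y|^{2\alpha}$ on the sphere. Dudley's entropy bound gives a continuous version and
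\begin{equation}\label{eq:trunc}
\E\max_{S^{d-1}}f_{>P}\le C_\alpha\sqrt{\tau_Pd}.
\end{equation}
By Fact 1, $d^{-1/2}\E\max f$ therefore converges to $\Gamma_\infty=\lim_P\Gamma(\xi_P)<\infty$, where $\xi_P=\sum_{l\le P}c_lt^l$. Clearly $\Gamma_\infty\le\Gamma(\xi)$.

Choose $\phi_P\in\mathcal C$ with $\cP_{\xi_P}(\phi_P)\to\Gamma_\infty$. Concavity gives $\phi_P(q)\ge(1-q)\phi_P(0)$, so $\phi_P(0)$ is bounded. By Helly's theorem, a subsequence converges pointwise to a concave non-increasing function $\phi$. Fatou's lemma gives $\cP_\xi(\phi)\le\Gamma_\infty$. In particular $\int1/\phi<\infty$, so $\phi\in\mathcal C$. Thus $\phi$ is a minimizer and $\Gamma(\xi)=\Gamma_\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}

By rotation invariance it suffices to treat one pair $(m,U)$. Let $D=d-i$. On the unit sphere of $U^\perp$, put $g(w)=f(m+\sqrt{1-q}\,w)$. By \eqref{eq:cov}, $g=\sum_jg_j$, where the $g_j$ are independent with kernels $b_js^j$, the numbers $b_j$ do not depend on $d$, and $\sum_jb_j=1$. By homogeneity, it suffices to estimate $g_1,\dots,g_p$.

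\emph{A design that is good on average.} Let $P_j$ be the Gegenbauer polynomial for this sphere with $P_j(1)=1$. Let $D_j\le D^j$ be the dimension of the spherical harmonics of degree $j$. With $dw$ the uniform probability measure, the projection on these harmonics is
\[
Q_jg(u)=D_j\int P_j(\ip uw)g(w)\,dw,\qquad\text{and}\qquad\int P_j(\ip uw)^2dw=1/D_j.
\]
The recurrence $(2j+D-2)sP_j=(j+D-2)P_{j+1}+jP_{j-1}$ shows that $s^l=\sum_{j\le l}a_{lj}P_j(s)$ with $a_{lj}\ge0$, $\sum_ja_{lj}=1$ and $a_{ll}\to1$. By dominated convergence,
\[
\E\big(Q_jg(u)-g_j(u)\big)^2=b_j(1-a_{jj})+\sum_{l>j}b_la_{lj}\to0.
\]
Take $N'\gg d^p$ independent uniform points $w_t$, with rewards $Y_t$. For $j\le p$, the average of $D_jP_j(\ip u{w_t})Y_t$ estimates $Q_jg(u)$ with mean squared error at most $D_j(1+\sigma^2)/N'\to0$.

For a design $X$, let $s_X(u)$ be the largest posterior standard deviation among $g_1(u),\dots,g_p(u)$. The posterior mean is at least as accurate as the estimator above. So some design $X$ of size $N'$ has $\int s_X\,du\to0$.

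\emph{A design that is good everywhere.} Conditioning reduces the variance of increments, and $\E(g_j(u)-g_j(u'))^2\le j|u-u'|^2$. So $s_X$ is $\sqrt p$-Lipschitz for every $X$. Fix $\varepsilon\in(0,1)$ and an integer $R$, and take $X$ as above with $N'=\lfloor N/R\rfloor$. By concentration on the sphere, $\{s_X>\varepsilon\}$ has measure at most $e^{-c_p\varepsilon^2D}$ for large $d$.

Let $X'$ be the union of $R$ independent uniform rotations of $X$. For each $u$, we have $\Pr(s_{X'}(u)>\varepsilon)\le e^{-c_pR\varepsilon^2D}$. If $R$ is a large enough constant, a union bound over an $\varepsilon$-net gives a realization with $\sup s_{X'}\le(1+\sqrt p)\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

The case $p=0$ is in Section~\ref{sec:sublinear}. The case $p=1$ follows from $p=2$ and the identity $V_1=V_2$, which Section~\ref{sec:alg} proves directly. So let $p\ge2$.

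By \eqref{eq:trunc} and Gaussian concentration, there is $P$ such that $f(0)+\max f_{>P}\le\varepsilon\sqrt d/2$ except with exponentially small probability. Condition on the coordinates of $G$ of degree $0$ or above $P$, on the noise, and on the agent's internal randomness. The value $V_p$ is non-decreasing in each $c_l$. We may therefore assume that $\xi$ is a polynomial with $\xi(0)=0$ and $\xi(1)\le1$, that $\HH$ has finite dimension, and that the agent is deterministic. It observes $\ip G{a_t}$ exactly, where $a_t$ is a function of the earlier answers. We prove the following for every sequence of such agents:
\begin{equation}\label{eq:goal}
\text{if $G$ has any law $\mu$ with $\KL(\mu\|\gamma)=o(d)$, then }\E f(\hat x)\le(V_p+o(1))\sqrt d.
\end{equation}
This suffices. If (a) failed, its event would have probability $e^{-o(d)}$ along a subsequence. Conditioning on that event would contradict \eqref{eq:goal}.

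Fix $\delta\in(0,1/2)$ and let $k=\lceil\delta^{-3}\rceil$. Below, $C$ depends only on $\xi$ and $p$, and $o(\cdot)$ refers to $d\to\infty$ with $\delta$ fixed. A term $o_P(1)$ is uniformly bounded and tends to zero in probability.

Let $\Lambda$ be the largest injective norm of the tensors that make up $G$. By Fact 2 and the inequality $\E_\mu Y\le\KL(\mu\|\gamma)+\log\E_\gamma e^Y$, we have $\E(\Lambda-C\sqrt d)_+^2=o(d)$. So for uniformly bounded $X\ge0$,
\begin{equation}\label{eq:Lambda}
\E[\Lambda X]\le C\sqrt d\,\E X+o(\sqrt d).
\end{equation}
On bounded sets, $\Phi$, $\rho$ and $\psi$ are $C$-Lipschitz in all arguments, and their inner products with $G$ are $C\Lambda$-Lipschitz. Since $p\ge2$, also $|\ip G{\rho(m;u)}|\le C\Lambda|u|^3$.

Because $n\ll d^{p+1}$, we can choose $\lambda\to\infty$ and $\theta\to0$ with
\[
n=o(\lambda^{2p+2}),\qquad \lambda^2/\theta=o(d).
\]

\paragraph{Step 1: the observer.}
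Start with $m_0=0$, $t_0=0$ and the trivial $\sigma$-field $\cH_0$. For $i=0,\dots,k-1$, let $U_i=\mathrm{span}(m_0,\dots,m_i)$. Let $L_{i,t}$ be the orthogonal complement of $\cW(U_i)$ in $\cW(U_i)+\mathrm{span}(a_1,\dots,a_t)$, so that $\dim L_{i,t}\le n$. In stage $i$ the observer does the following.
\begin{enumerate}
\item It reads the projection of $G$ on $\cW(U_i)$.
\item It is told $t_{i+1}$, the least $t\ge t_i$ such that $t=n$ or $|\Pi_{L_{i,t+1}}\Phi(\hat x)|>\delta$.
\item It reads the answers to the agent's queries up to time $t_{i+1}$.
\item It is told $r_i$ vectors of the form $\sqrt\lambda\,\hat x+N$, with independent $N\sim\mathcal N(0,I_d)$.
\end{enumerate}
Here $r_i$ is the least deterministic number such that one more vector would increase $\E|\E[\hat x\mid\text{observer's data}]|^2$ by at most $\theta/\lambda$. This quantity lies in $[0,1]$, so $r_i\le\lambda/\theta$. Let $\cH_{i+1}$ be the observer's information after stage $i$, and put
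\[
m_{i+1}=\E[\hat x\mid\cH_{i+1}],\qquad u_i=m_{i+1}-m_i.
\]
Then $\E[u_i\mid\cH_i]=0$ for $i\ge1$, and $\sum_{i<k}\E|u_i|^2=\E|m_k|^2\le1$. After stage $i$, the observer has read $G$ exactly on $\cW(U_i)\oplus L_{i,t_{i+1}}$. It also knows the next query vector $a_{t_{i+1}+1}$, if there is one.

We let the observer read $G$ one new orthonormal coordinate at a time, and read all remaining coordinates at the end. The items in 2 and 4 are \emph{hints}. Consider the reference law under which $G\sim\gamma$ and the hints are independent, being uniform on $\{0,\dots,n\}$ or $\mathcal N(0,I_d)$ respectively. The observer's rules are extended arbitrarily to histories that do not occur. By the chain rule, the joint law of $G$ and the hints has relative entropy at most
\[
\kappa=\KL(\mu\|\gamma)+k\log(n+1)+k\lambda^2/(2\theta)=o(d)
\]
with respect to the reference law. So Lemma~\ref{lem:dec} applies at each $\cH_i$ with this $\kappa$. Lemma~\ref{lem:pin} applies at each $\cH_i$ with $i\ge1$, by the choice of $r_{i-1}$.

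\paragraph{Step 2: the future is diffuse.}
Let $i\ge1$ and $\Sigma_i=\mathrm{Cov}(\hat x\mid\cH_i)$, so that $|\Sigma_i|\le1$. Lemma~\ref{lem:pin} with $A=\Sigma_i$ gives $\ip{\Sigma_i}{(\hat x-m_i)^{\otimes2}}=o_P(1)$. Taking expectations, $\E|\Sigma_i|^2\to0$.

Let $w$ be $\hat x-m_i$ or, if $i<k$, $u_i$. Given $\cH_i$, it has mean zero and covariance at most $\Sigma_i$. If $w'$ is a conditionally independent copy and $j\ge2$, then
\[
\big|\E[w^{\otimes j}\mid\cH_i]\big|^2=\E[\ip w{w'}^j\mid\cH_i]\le4^{j-2}|\Sigma_i|^2.
\]
Now $\Phi_j(m;w)=B_j(m)w^{\otimes j}$ for a linear map $B_j(m)$ whose operator norm is at most $C$ when $|m|\le1$. We obtain
\begin{equation}\label{eq:diffuse}
\E[\Phi_j(m_i;w)\mid\cH_i]=o_P(1)\quad(j\ge1),\qquad \Pi_Ew=o_P(1)
\end{equation}
for every $\cH_i$-measurable subspace $E\subset\R^d$ of bounded dimension. In particular,
\begin{equation}\label{eq:meanPhi}
\E[\Phi(\hat x)\mid\cH_i]=\Phi(m_i)+o_P(1),\qquad |m_i|^2=\sum_{l<i}|u_l|^2+o_P(1).
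\end{equation}

Next, let $U\subset\R^d$ and $L\perp\cW(U)$ be $\cH_i$-measurable subspaces with $\dim L\le n$. We claim that
\begin{equation}\label{eq:key}
|\Pi_L\Phi(\hat x)|\le C\,\mathrm{dist}(m_i,U)+o_P(1).
\end{equation}
Put $w=\hat x-m_i$ and $\bar m=\Pi_Um_i$. Replacing $\hat x$ by $\bar m+w$ changes $\Phi(\hat x)$ by at most $C\,\mathrm{dist}(m_i,U)$. By (T1), $\Pi_L\Phi_j(\bar m;w)=0$ for $j\le p$. For $j>p$,
\[
|\Pi_L\Phi_j(\bar m;w)|^2=\ip{B_j(\bar m)^\top\Pi_LB_j(\bar m)}{w^{\otimes2j}}.
\]
The matrix on the right has rank at most $n$ and operator norm at most $C$, so its Euclidean norm is at most $C\sqrt n$. By Lemma~\ref{lem:pin}, the right side is $O(\sqrt n\,\lambda^{-j})$ in probability, and $\sqrt n\,\lambda^{-j}\to0$. This proves \eqref{eq:key}.

\paragraph{Step 3: decomposition.}
On the event $t_{i+1}<n$, the space $L=L_{i,t_{i+1}+1}$ is known at $\cH_{i+1}$, and $|\Pi_L\Phi(\hat x)|>\delta$. Apply \eqref{eq:key} at $\cH_{i+1}$ with $U=U_i$. Since $m_i\in U_i$, we get $|u_i|\ge\delta/C-o_P(1)$ on this event. If $t_k<n$, this holds for every $i<k$. Hence
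\[
1\ge\sum_{i<k}\E|u_i|^2\ge k(\delta/C)^2\Pr(t_k<n)-o(1).
\]
So $\Pr(t_k<n)\le C\delta+o(1)$. If $t_k=n$, then $m_k=\hat x$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:end}
\E f(\hat x)\le\E f(m_k)+(C\delta+o(1))\sqrt d.
\end{equation}

Put $\rho_i=\rho(m_i;u_i)$, $\psi_0=\sum_{j=1}^p\Phi_j(0;u_0)$, and $\psi_i=\psi(m_{i-1},u_{i-1};u_i)$ for $i\ge1$. By (T2),
\[
\Phi(m_{i+1})-\Phi(m_i)=b(m_{i-1},u_{i-1};u_i)+\psi_i+\rho_i,
\]
where the first term is absent for $i=0$. By (T1), the linear form $v\mapsto\ip G{b(m_{i-1},u_{i-1};v)}$ is $\cH_i$-measurable. Its value at $u_i$ thus has mean zero, and
\begin{equation}\label{eq:decomp}
\E f(m_k)=\sum_{i<k}\E\ip G{\psi_i}+\sum_{i<k}\E\ip G{\rho_i}.
\end{equation}

\paragraph{Step 4: the terms of degree above $p$.}
Let $L=L_{i,t_{i+1}}$. If $t_{i+1}>t_i$, then $|\Pi_L\Phi(\hat x)|\le\delta$ by the minimality of $t_{i+1}$. Otherwise $L=L_{i,t_i}$. This space is $\{0\}$ for $i=0$, and for $i\ge1$ we have $\Pi_{L_{i,t_i}}\Phi(\hat x)=o_P(1)$ by \eqref{eq:key} at $\cH_i$ with $U=U_i$. In all cases $|\Pi_L\Phi(\hat x)|\le\delta+o_P(1)$. Conditioning on $\cH_{i+1}$ and using (T1) and \eqref{eq:meanPhi},
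\[
|\Pi_L\rho_i|=|\Pi_L\Phi(m_{i+1})|\le\delta+o_P(1).
\]
Also $\Pi_{U_i}u_i=o_P(1)$, so (T1) gives $\Pi_{\cW(U_i)}\rho_i=o_P(1)$. Let $\Pi$ be the projection on $\cW(U_i)\oplus L$, the space read at $\cH_{i+1}$. We have shown that $|\Pi\rho_i|\le\delta+o_P(1)$.

Let $E_i=\{|u_i|>\delta^{1/3}\}$ and $\pi_i=\Pr(E_i)$, so that $\sum_i\pi_i\le\delta^{-2/3}$. Outside $E_i$ we have $|\ip G{\rho_i}|\le C\Lambda\delta^{1/3}|u_i|^2$. By \eqref{eq:Lambda}, these small steps contribute at most $(C\delta^{1/3}+o(1))\sqrt d$ in total.

On $E_i$, round $(m_i,u_i)$ to a point $(\bar m,\bar u)$ of a $\delta$-net of size $(C/\delta)^{2d}$. Let $Z=\rho(\bar m;\bar u)\mathbf 1_{E_i}$. Then
\[
\Ent(Z)\le\log2+2\pi_id\log(C/\delta),\qquad \E|\Pi Z|^2\le C\delta^2\pi_i+o(1).
\]
By \eqref{eq:Lambda}, rounding changes the expectation by at most $(C\delta\pi_i+o(1))\sqrt d$. Apply Lemma~\ref{lem:dec} at $\cH_{i+1}$ to write $G=G'+D+D'$. Since $\E\ip{G'}Z=0$,
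\[
\E\ip GZ=\E\ip D{\Pi Z}+\E\ip{D'}Z\le\big(C\pi_i\delta\sqrt{\log(1/\delta)}+o(1)\big)\sqrt d.
\]
Summing over $i$ gives
\begin{equation}\label{eq:rem}
\sum_{i<k}\E\ip G{\rho_i}\le\big(C\delta^{1/3}\sqrt{\log(1/\delta)}+o(1)\big)\sqrt d.
\end{equation}

\paragraph{Step 5: the terms of degree at most $p$.}
Define random polynomials $\zeta_i$ by \eqref{eq:h} and \eqref{eq:zeta}, with $\Delta_i=|u_i|^2$ and $q_i=\sum_{l<i}\Delta_l$. We claim that
\begin{equation}\label{eq:mainterm}
\E\ip G{\psi_i}\le\big(\E\Gamma(\zeta_i)+o(1)\big)\sqrt d.
\end{equation}
Let $i\ge1$. The term $\chi$ in $\psi_i$ is linear in $u_i$, so \eqref{eq:diffuse} gives $e_d:=\E|\E[\psi_i\mid\cH_i]|^2\to0$. Choose $\eta\to0$ so slowly that $e_d\log(1/\eta)\to0$. Take an $\eta$-net of size $(C/\eta)^{2d}$ inside the set $\{(m,u):m\perp u,\ |m|\le1,\ |u|\le2\}$. Let $Z=(\bar m,\bar u)$ be the net point closest to $(m_{i-1},u_{i-1})$, and let $v$ be the projection of $u_i$ on $\{\bar m,\bar u\}^\perp$. By \eqref{eq:diffuse}, and since $m_0=0$,
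\begin{equation}\label{eq:round}
(\bar m,\bar u,v)=(m_{i-1},u_{i-1},u_i)+o_P(1).
\end{equation}
Apply Lemma~\ref{lem:dec} at $\cH_i$ with this $Z$. The vector $D$ is $\cH_i$-measurable, so
\[
|\E\ip D{\psi_i}|\le\sqrt{e_d\,\E|D|^2}=o(\sqrt d),\qquad |\E\ip{D'}{\psi_i}|\le C\sqrt\kappa=o(\sqrt d).
\]
By \eqref{eq:round}, and by \eqref{eq:Lambda} applied to $G'$, it follows that
\[
\E\ip G{\psi_i}=\E\ip{G'}{\psi(\bar m,\bar u;v)}+o(\sqrt d).
\]
Given $Z$, the vector $G'$ is standard Gaussian. So $\ip{G'}{\psi(\bar m,\bar u;\cdot)}$ is an isotropic Gaussian polynomial on $\{\bar m,\bar u\}^\perp$, with the kernel in (T3). We bound its value at $v$ by \eqref{eq:radial}. Then \eqref{eq:round}, \eqref{eq:meanPhi} and the continuity of $\Gamma$ give \eqref{eq:mainterm}. For $i=0$, use Lemma~\ref{lem:dec} at $\cH_0$, where $D=0$, and apply \eqref{eq:radial} directly.

Finally, $\sum_{i<k}\Gamma(\zeta_i)$ is a continuous function of $(\Delta_0,\dots,\Delta_{k-1})\in[0,4]^k$. If all $\Delta_i$ are positive and $\sum_i\Delta_i<1$, it is at most $V_p$, because we can append a last step. By continuity the same holds whenever $\sum_i\Delta_i\le1$. By \eqref{eq:meanPhi}, $\sum_i\Delta_i\le1+o_P(1)$, so $\E\sum_i\Gamma(\zeta_i)\le V_p+o(1)$. Combining \eqref{eq:end}, \eqref{eq:decomp}, \eqref{eq:rem} and \eqref{eq:mainterm},
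\[
\limsup_{d\to\infty}\frac{\E f(\hat x)}{\sqrt d}\le V_p+C\delta^{1/3}\sqrt{\log(1/\delta)}.
\]
Letting $\delta\to0$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Fix a partition and $\eta\in(0,1)$. Here $C$ may depend on $\xi$, $p$ and the partition, but not on $\eta$. We show that, with probability tending to one,
\begin{equation}\label{eq:ach}
\frac{f(\hat x)}{\sqrt d}\ge\sum_{i<k}\Gamma(\zeta_i)-C\sqrt{\eta\log(3/\eta)}.
\end{equation}
This implies $V_p\le\Gamma(\xi)<\infty$ and proves (b).

\paragraph{Step 1: reduction to exact Taylor polynomials.}
A \emph{node} is a possible sequence $(u_0,\dots,u_{i-1})$ with $i\le k$. There are at most $(k+1)(3/\eta)^{kd}$ nodes. Attach independent reward noise to each node in advance. For a fixed node and a fixed net point $u$, the error $\hat F_{m_i}(u)-F_{m_i}(u)$ is a centered Gaussian. Its variance is $o(1)$ uniformly, by Proposition~\ref{prop:est}. So with probability tending to one, all these errors are $o(\sqrt d)$.

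On this event, given $G$ and the noise, each path is at most $e^{o(d)}$ times as likely as it is under the \emph{ideal} algorithm that uses $F_{m_i}$ in place of $\hat F_{m_i}$. It therefore suffices to show that the ideal algorithm violates \eqref{eq:ach} with exponentially small probability. Each bound below holds for the ideal algorithm outside an event of such probability.

\paragraph{Step 2: each step is nearly a maximizer.}
Let $S_i=\{u\perp U_i:|u|^2=\Delta_i\}$. By Fact 2 and a union bound over the nodes, the first two derivatives of $F_{m_i}$ on the unit ball of $U_i^\perp$ have operator norm at most $B\sqrt d$, where $B=C\sqrt{\log(3/\eta)}\ge1$. The choice $u_i$ is more than $\eta\sqrt d$ below the maximum over the net with probability at most $(3/\eta)^de^{-\beta\eta d}=e^{-d}$. Thus
\begin{equation}\label{eq:nearmax}
F_{m_i}(u_i)\ge\max_{S_i}F_{m_i}-2B\eta\sqrt d.
\end{equation}
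The tangent space of $S_i$ at $u_i$ is $U_{i+1}^\perp$. Moving a distance $\sqrt\eta$ along a great circle and using \eqref{eq:nearmax}, we find that the tangential gradient has norm at most $CB\sqrt{\eta d}$. In other words,
\begin{equation}\label{eq:smallgrad}
|\ip G{b(m_i,u_i;v)}|\le CB\sqrt{\eta d}\qquad(v\perp U_{i+1},\ |v|\le1).
\end{equation}

\paragraph{Step 3: each maximum is large.}
Fix a node of length $i$ with $1\le i<k$. By (T2) and (T3), for $v\perp U_i$,
\[
F_{m_i}(v)=\ip G{b(m_{i-1},u_{i-1};v)}+\ip gv+H(v).
\]
Here $g\sim\mathcal N(0,h_iI)$ on $U_i^\perp$ represents the term $\chi$, and $H$ collects the terms of degrees $2,\dots,p$. By (T1) and (T3), $g$ is independent of the pair formed by $H$ and the restriction of $G$ to $\cW(U_{i-1})$. Given $G$, the probability of reaching the node depends only on that restriction. Hence $g$ keeps its law when we condition on $H$ and on reaching the node. For $i=0$ the same holds without the term $b$.

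Let $W=\E_g\max_{v\in S_i}[\ip gv+H(v)]$. By Lemma~\ref{lem:tail} and a union bound, $W\ge(\Gamma(\zeta_i)-\eta)\sqrt d$ at all nodes simultaneously. By Gaussian concentration in $g$, the maximum at the node actually reached is at least $W-\eta\sqrt d$. With \eqref{eq:nearmax} and \eqref{eq:smallgrad}, this gives
\[
F_{m_i}(u_i)\ge\big(\Gamma(\zeta_i)-CB\sqrt\eta\big)\sqrt d.
\]

\paragraph{Step 4: conclusion.}
Given $G$, the probability of $(u_0,\dots,u_i)$ depends only on the restriction of $G$ to $\cW(U_i)$. By (T1), given this path, $\ip G{\rho(m_i;u_i)}$ is therefore a centered Gaussian of variance at most one. So it is at least $-\eta\sqrt d$, and so is $f(0)$. Now \eqref{eq:ach} follows from
\[
f(\hat x)=f(0)+\sum_{i<k}\big[F_{m_i}(u_i)+\ip G{\rho(m_i;u_i)}\big].
\]

For the last claim of the theorem, \eqref{eq:trunc} and Gaussian concentration give $\E\max|f|^2\le Cd$. So (a) and (b) imply the corresponding bounds on $\E f(\hat x)$. For $p=0$, any fixed arm has expected mean zero. Proposition~\ref{prop:max} completes the proof. \qed

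\subsection{Proof of Theorem~\ref{thm:alg}}
\label{sec:alg}

Write $\cP=\cP_\xi$. The function $q\xi''(q)-\xi'(q)$ is non-decreasing, so $\xi'(q)/q$ is non-increasing on $(0,q_*]$. If $q_*>0$, put $a_*=\sqrt{q_*/\xi'(q_*)}$. Let $\phi_A=a_*$ on $[0,q_*)$ and $\phi_A=(\xi'')^{-1/2}$ on $[q_*,1)$. This function is continuous and non-increasing. It can be unbounded only when $q_*=0$, in which case $\xi'(0)=0$. Direct substitution gives
\begin{equation}\label{eq:phiA}
\cP(\min(\phi_A,M))\to\ALG\qquad(M\to\infty).
\end{equation}

\emph{Upper bound.} For any $p$ and any partition, let $I_i=[q_i,q_{i+1})$. Let $T_i$ be the Taylor polynomial of $\xi''$ at $q_i$ of degree $p-2$, with $T_i=0$ if $p=1$. Then $0\le T_i\le\xi''$ on $I_i$, and $h_{i+1}=\int_{I_i}(\xi''-T_i)$. A change of variables in \eqref{eq:Gamma} gives
\begin{equation}\label{eq:block}
2\Gamma(\zeta_i)=\inf_\phi\Big[h_i\phi(q_i)+\int_{I_i}\Big(T_i\phi+\frac1\phi\Big)\Big],
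\end{equation}
where $\phi$ ranges over positive, non-increasing, concave functions on $I_i$.

Now let $\phi$ be bounded, positive and non-increasing on $[0,1)$, and let $\bar\phi_i$ be its average on $I_i$. Use the constant $\bar\phi_i$ in \eqref{eq:block}. We have $\Delta_i/\bar\phi_i\le\int_{I_i}1/\phi$ by Jensen's inequality. By monotonicity, $h_0\bar\phi_0\le\xi'(0)\phi(0)$ and $h_{i+1}\bar\phi_{i+1}\le\int_{I_i}(\xi''-T_i)\phi$. Hence
\begin{equation}\label{eq:avg}
\sum_i\Gamma(\zeta_i)\le\cP(\phi)+\frac12\sum_i\int_{I_i}T_i\,(\bar\phi_i-\phi).
\end{equation}
For $p\le2$ each $T_i$ is constant, so the last sum vanishes. By \eqref{eq:phiA}, $V_1,V_2\le\ALG$.

\emph{Lower bound.} Let $p=1$, so that $\Gamma(\zeta_i)=\sqrt{h_i\Delta_i}$, with $h_i=\xi'(q_i)-\xi'(q_{i-1})$ for $i\ge1$. On a uniform partition of an interval $[q,1]$ with mesh $\Delta$, each step after the first gains at least $\Delta\sqrt{\xi''(q_{i-1})}$. As $\Delta\to0$, the total gain is at least $\int_q^1\sqrt{\xi''}-o(1)$. If $\xi'(0)=0$, then either $q_*=0$ or $\xi''$ is constant. In both cases $\ALG=\int_0^1\sqrt{\xi''}$, so $V_1\ge\ALG$.

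If $\xi'(0)>0$, begin with the steps $q_{i+1}=a_*^2\xi'(q_i)$. Since $a_*^2\xi'(q)>q$ on $[0,q_*)$, with equality at $q_*$, these points increase to $q_*$. They satisfy $\Delta_i=a_*^2h_i$, so step $i$ gains $\Delta_i/a_*$. The total gain tends to $q_*/a_*=\sqrt{q_*\xi'(q_*)}$. Stopping after many steps and continuing with a fine uniform partition gives $V_1\ge\ALG$.

For $p=2$ the argument is the same. By \eqref{eq:block}, each step gains at least $\Delta_i\sqrt{\xi''(q_i)}$, which handles the uniform partition. If $\xi'(0)>0$, define the first steps by $\Delta_i=a_*^2(h_i+\xi''(q_i)\Delta_i)$. By induction $a_*^2h_i=a_*^2\xi'(q_i)-q_i$, so this is Newton's method for the convex decreasing function $a_*^2\xi'(q)-q$ on $[0,q_*]$. Thus $q_i$ increases to $q_*$. Using $1/\phi\ge2/a_*-\phi/a_*^2$ and $\phi\le\phi(q_i)$ in \eqref{eq:block} gives $\Gamma(\zeta_i)\ge\Delta_i/a_*$. Hence $V_2\ge\ALG$. (Either iteration is stopped if it reaches $q_*$.)

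The statement on $\mathrm{sr}_n$ follows from Theorem~\ref{thm:main}(b) with $p=1$ and Theorem~\ref{thm:main}(a) with $p=2$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

The condition in the theorem says exactly that $\phi_A\in\mathcal C$. If it holds, then $\Gamma(\xi)\le\cP(\phi_A)=V_1\le\Gamma(\xi)$. Assume that it fails, so that $q_*<1$. For $p\ge\deg\xi$, the one-step partition gives $V_p=\Gamma(\xi)$. It remains to treat $p<\deg\xi$. Let $\phi^*\in\mathcal C$ minimize $\cP$.

\paragraph{Step 1: $\ALG<\Gamma(\xi)$.}
On $(q_*,1)$ use $\xi''\phi^*+1/\phi^*\ge2\sqrt{\xi''}$. If $q_*>0$, use $1/\phi^*\ge2/a_*-\phi^*/a_*^2$ on $(0,q_*)$. There $e(q)=\xi'(q)-q/a_*^2$ is nonnegative and $e(q_*)=0$, so
\[
\xi'(0)\phi^*(0)+\int_0^{q_*}e'\phi^*=-\int_0^{q_*}e\,d\phi^*\ge0.
\]
Adding these bounds gives $\cP(\phi^*)\ge\ALG$. Equality forces $\phi^*=\phi_A$, which is impossible. This also settles $p\le2$.

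\paragraph{Step 2: the flat part of $\phi^*$.}
Let $a=\phi^*(0)$ and $\bar q=\sup\{q:\phi^*(q)=a\}$. By concavity, $\phi^*$ is strictly decreasing after $\bar q$. We claim that $\bar q\le q_*$, and may assume $\bar q>0$.

Let $g$ be continuous, concave and non-increasing on $[0,1]$, with $g(\bar q)\le0$. For small $s>0$, the function equal to $a+sg$ before $\bar q$ and to $\min(a+sg,\phi^*)$ from $\bar q$ on belongs to $\mathcal C$. After $\bar q$, it differs from $\phi^*$ by $O(s)$, and only on an interval that shrinks to $\bar q$. Minimality of $\phi^*$ therefore gives
\[
\xi'(0)g(0)+\int_0^{\bar q}(\xi''-a^{-2})\,g\ge0.
\]
Take $g(q)=-(q-r)_+$ and $g(q)=\min(1,(\bar q-q)/(\bar q-r))$, and let $r\uparrow\bar q$. We obtain $\xi''(\bar q)\le a^{-2}\le\xi'(\bar q)/\bar q$, so $\bar q\le q_*$.

\paragraph{Step 3: long steps lose.}
Suppose that $3\le p<\deg\xi$ and that a sequence of partitions has $\sum_i\Gamma(\zeta_i)\to\Gamma(\xi)$. Use $\phi^*$ in \eqref{eq:block}, with the convention $\phi^*(1)=0$. This gives
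\[
\sum_i\Gamma(\zeta_i)\le\Gamma(\xi)-\frac12\sum_i\int_{I_i}(\xi''-T_i)(q)\,\big(\phi^*(q)-\phi^*(q_{i+1})\big)\,dq.
\]
All the integrands are nonnegative. Choose $l>p$ with $c_l>0$, so that $(\xi''-T_i)(q)\ge c_l(q-q_i)^{l-2}$ on $I_i$. Suppose that $I_i\cap[\bar q,1)$ contains an interval of length $3s$. Integrating over its middle third and using concavity, the integral over $I_i$ is at least $c_ls^{l-1}(\phi^*(\bar q)-\phi^*(\bar q+s))>0$. Hence the largest length of $I_i\cap[\bar q,1)$ tends to zero along the sequence.

\paragraph{Step 4: short steps give only $\ALG$.}
Let $\phi=\min(\phi_A,M)$. It is uniformly continuous, and it is constant on $[0,\bar q]$ by Step 2. So $\max_i\sup_{I_i}|\bar\phi_i-\phi|\to0$. Fix $s\in(0,1-q_*)$. The intervals $I_i$ not contained in $[1-s,1)$ eventually lie in $[0,1-s/2]$, where $\xi''$ is bounded. Their total contribution to the last sum in \eqref{eq:avg} thus tends to zero.

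For the other intervals, use the best constant function in \eqref{eq:block}:
\[
\Gamma(\zeta_i)\le\sqrt{h_i\Delta_i}+\Big(\Delta_i\int_{I_i}T_i\Big)^{1/2}\le\frac12\Big(h_i\bar\phi_i+\frac{\Delta_i}{\bar\phi_i}\Big)+C_p\int_{I_i}\sqrt{\xi''}.
\]
The last step holds because $T_i\ge2^{-p}T_i(q_{i+1})$ on the right half of $I_i$. Repeating the derivation of \eqref{eq:avg} with this bound gives
\[
\Gamma(\xi)\le\cP(\phi)+C_p\int_{1-s}^1\sqrt{\xi''}.
\]
Since $\int_0^1\sqrt{\xi''}\le\Gamma(\xi)<\infty$, we may let $s\to0$ and then $M\to\infty$. We get $\Gamma(\xi)\le\ALG$, contradicting Step 1. \qed

\subsection{Lemmas}
\label{sec:lemmas}

\begin{lemma}\label{lem:pin}
Let $x$ be a random vector in the unit ball, $\cH$ a $\sigma$-field, and $m=\E[x\mid\cH]$. Let $N\sim\mathcal N(0,I_d)$ be independent of $(x,\cH)$. Suppose that
\[
\E\big|\E[x\mid\cH,\sqrt\lambda\,x+N]-m\big|^2\le\theta/\lambda.
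\]
Then for every $\cH$-measurable tensor $A$ of order $l$ with $|A|\le1$, and every $t>0$,
\[
\Pr\big(|\ip A{(x-m)^{\otimes l}}|>t\lambda^{-l/2}\big)\le C_l\,(t^{-2}+\sqrt\theta).
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt\lambda(x-m)$ and $y=a+N$. Given $\cH$, the density of $y$ with respect to $\gamma$ is $z\mapsto\E[e^{\ip az-|a|^2/2}\mid\cH]$. The gradient of its logarithm at $y$ is $\E[a\mid\cH,y]$. The Gaussian logarithmic Sobolev inequality gives
\[
\E\,\KL(\mathrm{law}(y\mid\cH)\|\gamma)\le\tfrac12\E|\E[a\mid\cH,y]|^2\le\theta/2.
\]
By Pinsker's inequality, the expected total variation distance between these laws is at most $\sqrt\theta$.

Let $Q(z)=\E_{N'}\ip A{(z+\mathrm iN')^{\otimes l}}$, with $N'\sim\gamma$, be the Hermite polynomial associated with $A$. For fixed $A$ and $a$, it satisfies $\E_NQ(a+N)=\ip A{a^{\otimes l}}$ and $\E_NQ(N)^2\le l!$. Chebyshev's inequality and the total variation bound give
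\[
\Pr(|Q(y)|>t/2)\le4\,l!/t^2+\sqrt\theta.
\]
Now fix $A$ and $a$ with $|\ip A{a^{\otimes l}}|>t$. Then $Q(a+N)$ is a polynomial of degree at most $l$ in $N$ whose $L^2$ norm exceeds $t$. By Fact 3, $|Q(a+N)|>t/2$ with probability at least $9^{-l}/2$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $G$ be a random vector in a finite-dimensional Euclidean space. An observer receives a sequence of items. Each item is either the next of a fixed number of hints, or a coordinate $z_s=\ip G{v_s}$. The type of the next item and the unit vector $v_s\perp v_1,\dots,v_{s-1}$ are determined by the earlier items, and the $v_s$ eventually form a basis. Suppose that the joint law of $G$ and the hints has relative entropy at most $\kappa$ with respect to a law under which $G\sim\gamma$ is independent of the hints.

Let $\cH$ be the observer's information at a stopping time, and $\Pi$ the projection on the span of the $v_s$ read by then. Let $Z$ be $\cH$-measurable with finitely many values. Then $G=G'+D+D'$, where $G'\sim\gamma$ is independent of $Z$, the vector $D=\Pi D$ is $\cH$-measurable, and
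\[
\E|D|^2\le2\,\Ent(Z)+2\kappa,\qquad \E|D'|^2\le2\kappa.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_s$ be the information available just before $z_s$ is read. Let $\nu_s$ and $\tilde\nu_s$ be the conditional laws of $z_s$ given $\mathcal F_s$ and given $(\mathcal F_s,Z)$. Under the reference law, $z_s$ is standard normal given $\mathcal F_s$. So the chain rule gives $\sum_s\E\,\KL(\nu_s\|\gamma)\le\kappa$. Moreover,
\[
\sum_s\E\,\KL(\tilde\nu_s\|\gamma)=\sum_s\E\,\KL(\nu_s\|\gamma)+\sum_sI(z_s;Z\mid\mathcal F_s)\le\kappa+\Ent(Z).
\]
In particular, $\tilde\nu_s$ has no atoms. Let $z_s'$ be the image of $z_s$ under the increasing map that sends $\tilde\nu_s$ to $\gamma$. Then $z_s'$ is standard normal given $(\mathcal F_s,Z)$, and Fact 4 gives
\[
\E[(z_s-z_s')^2\mid\mathcal F_s,Z]\le2\,\KL(\tilde\nu_s\|\gamma).
\]

Put $G'=\sum_sz_s'v_s$. For a fixed vector $a$, successive conditioning shows that
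\[
\E\Big[\prod_s\exp\big(\ip a{v_s}z_s'-\ip a{v_s}^2/2\big)\,\Big|\,Z\Big]=1.
\]
Since $\sum_s\ip a{v_s}^2=|a|^2$, the vector $G'$ is standard Gaussian given $Z$.

Let $\tau$ be the number of coordinates read at the stopping time. Set $D=\sum_{s\le\tau}(z_s-z_s')v_s$ and $D'=\sum_{s>\tau}(z_s-z_s')v_s$. Then $D$ is $\cH$-measurable and satisfies the stated bound. The event $\{s>\tau\}$ belongs to $\mathcal F_s$. On it, $Z$ is already known, so $\tilde\nu_s=\nu_s$. This gives $\E|D'|^2\le2\kappa$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\zeta(s)=hs+\tilde\zeta(s)$, where $h\ge0$ and $\tilde\zeta$ is a polynomial with nonnegative coefficients and no terms of degree below two. Let $H$ be a centered Gaussian process on $S^{d-1}$ with kernel $\tilde\zeta$. Let $g\sim\mathcal N(0,hI_d)$ be independent of $H$, and put $W=\E_g\max_v[\ip gv+H(v)]$. For all $\varepsilon,M>0$ and all large $d$,
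\[
\Pr\big(W\le(\Gamma(\zeta)-\varepsilon)\sqrt d\big)\le e^{-Md}.
\]
\end{lemma}

\begin{proof}
If $\tilde\zeta=0$, then $W$ is deterministic and Fact 1 applies. Otherwise write $H(v)=\ip G{\Psi(v)}$, with $G\sim\gamma$ and $\ip{\Psi(v)}{\Psi(v')}=\tilde\zeta(\ip v{v'})$. With $dv$ the uniform probability measure, define
\[
W_\beta(G)=\frac1{\beta\sqrt d}\,\E_g\log\int\exp\big(\beta\sqrt d\,[\ip gv+H(v)]\big)\,dv.
\]
This function is convex, and $W_\beta\le W$. A cap of radius $r<1$ has measure at least $(r/3)^d$, so Fact 2 gives $\E W_\beta\ge\E W-(Cr+\beta^{-1}\log(3/r))\sqrt d$. By Fact 1 we can fix $\beta$ such that $\E W_\beta\ge(\Gamma(\zeta)-\varepsilon/2)\sqrt d$ for large $d$. By Fact 5, it remains to show that $\mathrm{Var}\,W_\beta\to0$.

Let $G^t$ be a standard Gaussian vector whose correlation with $G$ is $t$, and let $g'$ be an independent copy of $g$. Draw $v_1,v_2$ from the Gibbs measure defined by $(G,g)$, and $v_1',v_2'$ from the one defined by $(G^t,g')$, all conditionally independent. Put $R_{ab}=\ip{v_a}{v_b'}$ and $R=R_{11}$, and write $\E_t$ for the overall expectation. The Hermite expansion of $W_\beta$ gives
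\[
\mathrm{Var}\,W_\beta=\int_0^1\omega(t)\,dt,\qquad \omega(t)=\E\ip{\nabla W_\beta(G)}{\nabla W_\beta(G^t)}=\E_t\tilde\zeta(R)=\sum_{l\ge0}\omega_lt^l,
\]
where $\omega_l\ge0$ and $\sum_l\omega_l\le\tilde\zeta(1)$. For a bounded function $Y$, Gaussian integration by parts gives
\[
\frac d{dt}\E_tY(R)=\beta^2d\;\E_t\Big[Y(R)\big(\tilde\zeta(R_{11})-\tilde\zeta(R_{12})-\tilde\zeta(R_{21})+\tilde\zeta(R_{22})\big)\Big].
\]
We have $|\tilde\zeta(s)|\le\tilde\zeta(1)s^2$ for $|s|\le1$, and all $R_{ab}$ have the same law. For $y\ge0$, H\"older's inequality applied term by term gives $\E_t[e^{yR^2}R_{ab}^2]\le\E_t[e^{yR^2}R^2]$. Therefore
\[
t\mapsto\E_t\exp\big((\tfrac14-4\beta^2\tilde\zeta(1)t)\,dR^2\big)
\]
is non-increasing as long as the coefficient of $dR^2$ is nonnegative. At $t=0$, the vectors $v_1$ and $v_1'$ are independent and uniform, so this expectation is at most $\sqrt2$.

It follows that $\omega(t_0)\le C/d$ for some $t_0>0$ independent of $d$. Hence $\omega_l\to0$ for each $l$. Since $\sum_l\omega_l$ is bounded, $\mathrm{Var}\,W_\beta=\sum_l\omega_l/(l+1)\to0$.
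\end{proof}

\subsection{Some Known Facts}
\label{sec:facts}

For a polynomial $\zeta$ with nonnegative coefficients, let $H_\zeta$ be the centered Gaussian polynomial on $\R^d$ with covariance $\zeta(\ip v{v'})$.

\medskip\noindent\textbf{Fact 1} (Ground state; \citealp{ChenSen,JT}).
We have $d^{-1/2}\,\E\max_{S^{d-1}}H_\zeta\to\Gamma(\zeta)$. The formula is usually stated with a deterministic external field of strength $\sqrt{\zeta'(0)}$. A Gaussian linear term is equivalent, by rotation invariance and concentration of its norm.

\medskip\noindent\textbf{Fact 2} (Gaussian tensors).
Let $A$ be a tensor of order $l$ with independent standard normal entries. Its injective norm is the supremum of $\ip A{x_1\otimes\dots\otimes x_l}$ over unit vectors. This norm is $1$-Lipschitz in $A$ and has mean at most $C_l\sqrt d$. So it exceeds $C_l\sqrt d+t$ with probability at most $e^{-t^2/2}$.

Consequently, for bounded degree, $d^{-1/2}\E\max H_\zeta$ is Lipschitz in the square roots of the coefficients of $\zeta$, uniformly in $d$. So $\Gamma$ is continuous in the coefficients, and the convergence in Fact 1 is locally uniform. Applying this and Gaussian concentration on a fine grid of radii gives
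\begin{equation}\label{eq:radial}
\E\sup_{|v|\le2}\Big[H_\zeta(v)-\sqrt d\;\Gamma\big(s\mapsto\zeta(|v|^2s)\big)\Big]\le o(\sqrt d),
\end{equation}
uniformly over $\zeta$ with bounded degree and bounded coefficients.

\medskip\noindent\textbf{Fact 3} (Hypercontractivity).
A polynomial $Y$ of degree at most $l$ in Gaussian variables satisfies $\|Y\|_4\le3^{l/2}\|Y\|_2$. By the Paley--Zygmund inequality, $\Pr(|Y|\ge\|Y\|_2/2)\ge9^{-l}/2$.

\medskip\noindent\textbf{Fact 4} (Transport; \citealp{Talagrand}).
If $T$ is the increasing map that sends an atomless law $\nu$ on $\R$ to $\gamma$, then $\int(z-T(z))^2\,d\nu(z)\le2\,\KL(\nu\|\gamma)$.

\medskip\noindent\textbf{Fact 5} (Small deviations; \citealp{PV}).
There is an absolute constant $c>0$ such that, for every non-constant, convex, square-integrable function $Y$ of a standard Gaussian vector and every $t>1$,
\[
\Pr\big(Y\le\E Y-t\sqrt{\mathrm{Var}\,Y}\big)\le e^{-ct^2}.
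\]

\end{document}
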